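# Viscosity approximation with memory and unbounded delays for split generalized equilibrium, variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farid and Kazmi proved strong convergence of a viscosity scheme for a common solution of a split generalized equilibrium problem, a variational inequality problem and a fixed point problem in Hilbert spaces. We let each step of their scheme start from a convex combination of earlier iterates and skip any of its operations. We assume that a common solution exists, that the parameters obey standard bounds independent of the delays, and that the weight of each fixed iterate tends to zero. One scalar recursion then replaces the condition $\sum\alpha_n=\infty$. We characterize the patterns of memory and activation for which every null sequence $\{\alpha_n\}$ passing this scalar test gives strong convergence for all problems. If all operations have weights bounded away from zero and the normalized viscosity parameters have bounded variation, the scalar test is necessary and sufficient for every such memory. As consequences we obtain a sharp growth law for the delays and a strongly convergent method on strongly connected networks with unbounded delays and unbounded waiting times.

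*Mathematics Subject Classification:* 47H09, 47H10, 47J25, 65Y05.

*Key words and phrases:* Split generalized equilibrium problem, variational inequality problem, nonexpansive mapping, viscosity approximation, asynchronous iteration.

## 1. Introduction

In what follows $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty, closed and convex, and $P_C$ is the metric projection onto $C$.

The *fixed point problem* for nonexpansive mappings $T_1,\dots,T_N:C\to C$ asks for a point of $\bigcap_i\mathrm{Fix}(T_i)$. The *variational inequality problem* for $B:C\to H_1$ asks for a point of
$$\Omega=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Let $F_1,\phi_1:C\times C\to\mathbb R$ and $F_2,\phi_2:Q\times Q\to\mathbb R$, and let $A:H_1\to H_2$ be bounded and linear. The *split generalized equilibrium problem* asks for $x\in C$ with $Ax\in Q$ such that
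$$F_1(x,y)+\phi_1(y,x)-\phi_1(x,x)\ge0\quad\forall y\in C,\tag{1.1}$$
$$F_2(Ax,y)+\phi_2(y,Ax)-\phi_2(Ax,Ax)\ge0\quad\forall y\in Q.\tag{1.2}$$
The case $\phi_1=\phi_2=0$ was studied by Kazmi and Rizvi [19]. We write $\Gamma$ for the solution set of (1.1)–(1.2) and put $\Theta=\bigcap_i\mathrm{Fix}(T_i)\cap\Gamma\cap\Omega$.

Farid and Kazmi [13] combined the resolvents $T_r^{(F_i,\phi_i)}$ with the $K$-mapping $K_n$ of Kangtunyakarn and Suantai [18], which applies the mappings $(1-\lambda_{n,i})I+\lambda_{n,i}T_i$ in turn. Their scheme is
$$\begin{aligned}u_n&=T_{r_n}^{(F_1,\phi_1)}\big(x_n+\delta A^*(T_{r_n}^{(F_2,\phi_2)}-I)Ax_n\big),\\ y_n&=P_C(u_n-\mu_nBu_n),\\ x_{n+1}&=\alpha_n\gamma f(K_nx_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nD)K_ny_n,\end{aligned}\tag{1.3}$$
where $B$ is $\tau$-inverse strongly monotone, $f$ is a contraction and $D$ is strongly positive. Their Theorem 3.1 gives strong convergence when $\Theta\ne\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\delta<1/\|A\|^2$, and $\beta_n$ stays away from $0$ and $1$. It also requires bounds and slow variation for $r_n$, $\mu_n$ and $\lambda_{n,i}$. Only the last weight $\lambda_{n,N}$ may tend to $1$.

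Cheng [7] and Abass, Izuchukwu and Mewomo [1] treat related split problems for wider classes of mappings. For averaged operators, the conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$ of Halpern [15] are known to suffice; see Suzuki [26], and [2, 6, 20] for methods that need no slow variation. In all these schemes the operators act on the newest iterate.

A separate line of work lets the operators act on older information. It includes Mann's mean value process [21], for which Combettes and Pennanen [10] prove weak convergence with so-called concentrating matrices, and asynchronous iterations [4]. Bounded delays are assumed by Elsner, Koltracht and Neumann [12], Heaton and Censor [17], and Combettes and Glaudin [9], and also in the strongly convergent method of Combettes and Eckstein [8]. Hannah and Yin [16] allow unbounded delays with step sizes that depend on them. Mishchenko, Iutzeler and Malick [23] allow them for a proximal gradient method in finite dimensions. Fullmer and Morse [14] compute common fixed points over networks, again in finite dimensions.

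Here we determine how much delay and memory the theorem of [13] tolerates. Put $m=N+3$ and consider the following *operations* on $H_1$:
$$\begin{aligned}G_{n,1}&=I+\delta_nA^*(T_{r_n}^{(F_2,\phi_2)}-I)A,&G_{n,2}&=T_{r_n}^{(F_1,\phi_1)},\\ G_{n,3}&=P_C(I-\mu_nB)P_C,&G_{n,3+i}&=T_iP_C\quad(1\le i\le N).\end{aligned}$$
Given $t_{n,j}\in[0,1]$, let $R_{n,j}=(1-t_{n,j})I+t_{n,j}G_{n,j}$ and $K_n=R_{n,m}\cdots R_{n,4}$. The value $t_{n,j}=0$ means that operation $j$ is skipped. Given weights $w_{n,k}\ge0$ with $\sum_{k=0}^nw_{n,k}=1$, write $\hat h_n=\sum_{k=0}^nw_{n,k}h_k$ for any sequence $h$. We study the scheme
$$\begin{aligned}v_n&=R_{n,m}\cdots R_{n,1}\hat x_n,\\ x_{n+1}&=\alpha_n\gamma f(K_n\hat x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nD)v_n.\end{aligned}\tag{1.4}$$
It reduces to (1.3) when $\hat x_n=x_n$, $\delta_n=\delta$, $t_{n,1}=t_{n,2}=t_{n,3}=1$ and $t_{n,3+i}=\lambda_{n,i}$. The extra projections only extend the mappings outside $C$. A pure delay is the case $\hat x_n=x_{n-d_n}$.

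Under Assumptions 2.1 and 2.2 below, and for $\alpha_n\to0$ with $0\le\alpha_n<1-\beta_n$, the role of $\sum\alpha_n=\infty$ is taken by the necessary condition $\sigma_n\to0$, where
$$\sigma_0=1,\qquad\sigma_{n+1}=\beta_n\sigma_n+(1-\beta_n-\alpha_n)\hat\sigma_n.\tag{1.5}$$
Theorem 3.1 shows that this condition is always sufficient exactly when a random walk built from the weights satisfies a covering condition and an aperiodicity condition. Theorem 3.2 removes aperiodicity when all $t_{n,j}$ are bounded away from zero and $\alpha_n/(1-\beta_n)$ has bounded variation. This extends Wittmann's theorem [27] to iterations with memory. To our knowledge, neither result was known for unbounded delays or general memory, even for one nonexpansive mapping.

Several tools are borrowed. The comparison of the viscosity term with the decrease of distance follows the idea of Maingé [20]. Random walks were used to study Mann iterations in [11], and our aperiodicity condition is in the spirit of the zero–two law [24]. The use of Browder's approximating curve in Theorem 3.2 is inspired by Shioji and Takahashi [25].

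## 2. Preliminaries

Fix an integer $N\ge1$ and numbers $L,\tau>0$.

**Assumption 2.1.** A *problem* consists of data as in Section 1 with the following properties.

1. $\|A\|^2\le L$, the mappings $T_i$ are nonexpansive, $\langle Bx-By,x-y\rangle\ge\tau\|Bx-By\|^2$ on $C$, and $\Theta\neq\emptyset$.
2. For $x,y\in C$ we have $F_1(x,y)+F_1(y,x)\le0$ and $\phi_1(x,x)-\phi_1(x,y)-\phi_1(y,x)+\phi_1(y,y)\ge0$. For all $r>0$ and $z\in H_1$ there is a point $x=T_r^{(F_1,\phi_1)}z\in C$ with
$$F_1(x,y)+\phi_1(y,x)-\phi_1(x,x)+\tfrac1r\langle y-x,x-z\rangle\ge0\quad\forall y\in C.\tag{2.1}$$
The same holds for $(F_2,\phi_2)$ on $Q$.
3. $f:H_1\to H_1$ is a contraction with constant $\alpha\in(0,1)$. The operator $D$ is bounded, linear and self-adjoint, $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma<\bar\gamma/\alpha$.

Solvability of (2.1) is already needed to define (1.3); sufficient conditions are given in [13, Lemma 2.13]. The mapping $D-\gamma f$ is Lipschitz and strongly monotone, and $\Theta$ is closed and convex. Hence there is a unique $z_*\in\Theta$ with
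$$\langle(D-\gamma f)z_*,z-z_*\rangle\ge0\quad\forall z\in\Theta.\tag{2.2}$$

**Assumption 2.2.** A *schedule* is a choice of $w_{n,k}$, $t_{n,j}$, $\beta_n\geq 0$, $r_n$, $\delta_n$, $\mu_n$ such that

1. $\lim_nw_{n,k}=0$ for each $k$;
2. $\sup_n\beta_n<1$, and $\sup_nt_{n,j}<1$ for $3<j<m$;
3. $\inf r_n>0$, $\ 0<\inf\delta_n\le\sup\delta_n<2/L$, and $\ 0<\inf\mu_n\le\sup\mu_n<2\tau$.

By the first condition, $h_n\to0$ implies $\hat h_n\to0$. For pure delays it says only that $n-d_n\to\infty$.

We use the following known facts.

* For a finite convex combination $x=\sum c_kx_k$ and any $z$,
$$\|x-z\|^2=\sum c_k\|x_k-z\|^2-\sum c_k\|x_k-x\|^2.\tag{2.3}$$
* If $U$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $Ux=x$ (demiclosedness, [3]).
* If $U:H_1\to H_1$ is nonexpansive with a fixed point and $u\in H_1$, then the unique solution $y_t$ of $y-Uy=t(u-y)$ converges strongly to $P_{\mathrm{Fix}(U)}u$ as $t\downarrow0$ (Browder [5]).
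* If $\alpha_n\|D\|\le1-\beta_n$, then $\|(1-\beta_n)I-\alpha_nD\|\le1-\beta_n-\alpha_n\bar\gamma$ (see [22]).

**Lemma 2.3.** *Let $J_r$ denote either resolvent. Then $J_r$ is single-valued and firmly nonexpansive, its fixed points are the solutions of the corresponding equilibrium problem, and*
$$\|z-J_rz\|\le(1+r/s)\|z-J_sz\|\qquad(r,s>0).\tag{2.4}$$

*Proof.* Let $x$ and $x'$ solve (2.1) for $(r,z)$ and $(s,z')$. Test each inequality at the other solution and add. This gives
$$\big\langle x-x',\,(z-x)/r-(z'-x')/s\big\rangle\ge0.$$
For $r=s$ we obtain uniqueness and firm nonexpansiveness. For $z=z'$, put $a=\|z-x\|$ and $b=\|z-x'\|$. Then $a^2/r+b^2/s\le(1/r+1/s)ab$, which gives (2.4). The statement on fixed points is immediate from (2.1). □

Define the Lipschitz functions
$$\begin{aligned}\rho_1(x)&=\|Ax-T_1^{(F_2,\phi_2)}Ax\|,&\rho_2(x)&=\|x-T_1^{(F_1,\phi_1)}x\|,\\ \rho_3(x)&=\|x-P_C(I-\tau B)P_Cx\|,&\rho_{3+i}(x)&=\|x-T_iP_Cx\|.\end{aligned}$$
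Their common zero set is $\Theta$. By demiclosedness, if $x_n\rightharpoonup x$ and $\rho_j(x_n)\to0$ for all $j$, then $x\in\Theta$.

**Lemma 2.4.** *Each $R_{n,j}$ is nonexpansive and fixes the points of $\Theta$. There are $c,M>0$ such that, for all $n$, $j<m$, $x\in H_1$ and $z\in\Theta$,*
$$\|R_{n,j}x-z\|^2\le\|x-z\|^2-c\|R_{n,j}x-x\|^2-c\,t_{n,j}\rho_j(x)^2,\tag{2.5}$$
*and $\|R_{0,j}x-x\|\le M\rho_j(x)$.*

*Proof.* For $j>3$ use (2.3) and Assumption 2.2. For $j\le3$, convexity of the squared norm reduces the proof to $t_{n,j}=1$. The case $j=2$ follows from Lemma 2.3.

For $j=1$, put $Ex=(I-T_{r_n}^{(F_2,\phi_2)})Ax$. Since $I-T_{r_n}^{(F_2,\phi_2)}$ is firmly nonexpansive,
$$\|G_{n,1}x-G_{n,1}x'\|^2\le\|x-x'\|^2-\delta_n(2-\delta_nL)\|Ex-Ex'\|^2.$$
Now use $Ez=0$, the bound $\|G_{n,1}x-x\|\le\delta_n\sqrt L\|Ex\|$, and (2.4).

For $j=3$, the mapping $I-\mu_nB$ is nonexpansive, and hence so is $G_{n,3}$. Put $u=P_Cx$ and $y=G_{n,3}x$. Firm nonexpansiveness of $P_C$ gives
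$$\|y-z\|^2\le\|x-z\|^2-\|x-u\|^2-\mu_n(2\tau-\mu_n)\|Bu-Bz\|^2-\|u-y-\mu_n(Bu-Bz)\|^2.$$
The sum of the three subtracted terms is at least a fixed positive multiple of $\|x-y\|^2$. Both $\|x-u\|$ and $\|u-y\|$ are at most $\|x-y\|$. Also, $P_C(u-\mu Bu)$ is the value at $u$ of the resolvent with parameter $\mu$ of the bifunction $(a,b)\mapsto\langle Bu,b-a\rangle$. So (2.4) yields $\rho_3(x)\le(2+\tau/\mu_n)\|x-y\|$. Exchanging $\tau$ and $\mu_n$ gives $\|x-y\|\le(2+\mu_n/\tau)\rho_3(x)$. □

**Definition 2.5.** An *anchor sequence* for a schedule is a sequence with $0\le\alpha_n<1-\beta_n$ and $\alpha_n\to0$. It is *admissible* if the solution of (1.5) tends to $0$. We say that (1.4) *converges for all problems* if $x_n\to z_*$ in norm for every problem and every $x_0\in H_1$.

Induction shows that $0<\sigma_n\le1$, and that an anchor sequence which dominates an admissible one is admissible.

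**Lemma 2.6.** (i) *For every schedule, the rule*
$$\alpha_n=\tfrac12(1-\beta_n)\hat\sigma_n,\tag{2.6}$$
*run together with (1.5), defines an admissible sequence.*

(ii) *Let $\{\alpha_n\}$ be admissible, $\kappa>0$ and $b\ge0$. If a real sequence $\Lambda$ satisfies*
$$\Lambda_{n+1}\le\beta_n\Lambda_n+(1-\beta_n-\kappa\alpha_n)\hat\Lambda_n+b\alpha_n$$
*for all large $n$, then $\limsup\Lambda_n\le b/\kappa$.*

*Proof.* (i) Here $\sigma_{n+1}=\beta_n\sigma_n+(1-\beta_n)(\hat\sigma_n-\hat\sigma_n^2/2)$. Let $s=\limsup\sigma_n$. Then $\limsup\hat\sigma_n\le s$, and $x-x^2/2$ increases on $[0,1]$. Hence $s\le s-(1-\sup\beta_n)s^2/2$. Thus $s=0$, and so $\alpha_n\to0$.

(ii) Put $\theta=\min\{1,\kappa/2\}$, $h_n=\sigma_n^\theta$ and $a_n=\alpha_n/(1-\beta_n)$. For $0\le a\le1/2$ we have $(1-a)^\theta\ge1-2\theta a$. By concavity, for large $n$,
$$h_{n+1}\ge\beta_nh_n+(1-\beta_n)(1-a_n)^\theta\hat h_n\ge\beta_nh_n+(1-\beta_n-\kappa\alpha_n)\hat h_n.$$
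Choose $n_0$ from which both recursive inequalities hold with nonnegative coefficients. Choose $M>0$ with $\Lambda_n-b/\kappa\le Mh_n$ for $n\le n_0$. By induction this bound holds for all $n$, and $h_n\to0$. □

A schedule defines a random walk $X_0,X_1,\dots$ on $\{0,1,2,\dots\}$ that traces an iterate back to its inputs. From the state $n+1$ it proceeds as follows.

* With probability $\beta_n$ it moves to $n$, and the move is unmarked.
* Otherwise it moves to $k$ with probability $w_{n,k}$. Independently for each $j$, this move receives the *mark* $j$ with probability $t_{n,j}$.

The state $0$ is absorbing and produces no marks. Let $\nu_{i,j}$ be the number of marks $j$ in the first $i$ moves. Write $\mathbb P_n$ and $\mathbb E_n$ for the walk started at $n$.

For $|\zeta|\le1$, let $\mathcal P_{j,\zeta}$ be the lower triangular matrix given by $(\mathcal P_{j,\zeta}h)_0=h_0$ and
$$(\mathcal P_{j,\zeta}h)_{n+1}=\beta_nh_n+(1-\beta_n)(1-t_{n,j}+t_{n,j}\zeta)\hat h_n.\tag{2.7}$$
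Then $(\mathcal P_{j,\zeta}^ih)_n=\mathbb E_n[\zeta^{\nu_{i,j}}h_{X_i}]$. The transition matrix of the walk is $\mathcal P=\mathcal P_{j,1}$. It maps null sequences to null sequences, so
$$\lim_n\mathbb P_n(X_i\le k)=0\quad\text{for all }i,k.\tag{2.8}$$
For a matrix $\mathcal M$ put $\|\mathcal M\|_e=\limsup_n\sum_k|\mathcal M(n,k)|$.

**Definition 2.7.** A schedule *covers* operation $j$ if $\liminf_n\mathbb P_n(\nu_{\ell,j}\ge1)>0$ for some $\ell$. It is *aperiodic* if for every prime $p$ there is $\ell$ such that
$$\Big\|\frac1\ell\sum_{i=0}^{\ell-1}\mathcal P_{m,\zeta_p}^{\,i}\Big\|_e<1,\qquad\zeta_p=\exp(2\pi\sqrt{-1}/p).\tag{2.9}$$

Both conditions count moves of the walk, and one move may go back arbitrarily far in time. They therefore bound neither the delays nor the time between two uses of an operation.

**Lemma 2.8.** (i) *A schedule that covers operation $m$ and has $\sup_nt_{n,m}<1$ is aperiodic.*

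(ii) *Fix a prime $p$, an integer $\ell$ and $\eta>0$. Suppose that for each large $n$ there are a state $k$, integers $i,i'<\ell$, and $h\not\equiv h'\pmod p$ with*
$$\mathbb P_n(X_i=k,\ \nu_{i,m}=h)\ge\eta,\qquad\mathbb P_n(X_{i'}=k,\ \nu_{i',m}=h')\ge\eta.$$
*Then (2.9) holds.*

*Proof.* (i) We have $|1-t+t\zeta_p|^2=1-t(1-t)|1-\zeta_p|^2$. Hence $|\mathcal P_{m,\zeta_p}|\le\mathcal P_{m,1-c}$ entrywise for some $c\in(0,1)$. Row $n$ of $\mathcal P_{m,\zeta_p}^\ell$ therefore has absolute sum at most $1-c\,\mathbb P_n(\nu_{\ell,m}\ge1)$. This gives (2.9) with $\ell+1$ in place of $\ell$.

(ii) Row $n$ of the matrix in (2.9) is made up of the terms $\ell^{-1}\zeta_p^h\,\mathbb P_n(X_i=k,\nu_{i,m}=h)$, whose moduli sum to $1$. The two given terms lie in the same entry. They lower the absolute row sum by at least $\eta(2-2\cos(\pi/p))/\ell$. □

## 3. Main Results

We first characterize the schedules for which admissibility is the only condition needed on an anchor sequence.

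**Theorem 3.1.** *For a schedule satisfying Assumption 2.2, the following are equivalent.*

(a) *For every admissible anchor sequence, every problem satisfying Assumption 2.1 and every $x_0\in H_1$, the sequence (1.4) converges strongly to the solution $z_*$ of (2.2).*

(b) *The schedule covers the operations $1,\dots,m-1$ and is aperiodic.*

*Moreover, for any schedule, an anchor sequence for which (1.4) converges for all problems is admissible.*

*Proof.* Claims 1–4 show that (b) implies (a), and Claim 5 gives the necessity statements. Put
$$T=T_NP_C,\qquad g=\gamma f(z_*)-Dz_*,\qquad\kappa=\bar\gamma-\gamma\alpha,\qquad e_n=\|x_n-z_*\|^2.$$
The letters $M$ and $c$ denote positive constants independent of $n$ and $\varepsilon$, which may change from line to line. Constants $M_\varepsilon$ may depend on $\varepsilon$. Define $\Delta_0=0$ and
$$\begin{aligned}\Delta_{n+1}={}&\sum_kw_{n,k}\|x_k-\hat x_n\|^2+\|v_n-R_{n,m}\hat x_n\|^2+\sum_{j<m}t_{n,j}\rho_j(\hat x_n)^2\\&+t_{n,m}(1-t_{n,m})\rho_m(\hat x_n)^2+\beta_n\|x_n-v_n\|^2+\alpha_n^2.\end{aligned}$$

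**Claim 1.** *For any schedule and anchor sequence, $\{x_n\}$ is bounded. For all $\varepsilon\in(0,1)$ and large $n$,*
$$e_{n+1}\le(\mathcal Pe)_{n+1}-\kappa\alpha_n\hat e_n+2\alpha_n\langle g,x_{n+1}-z_*\rangle-c\varepsilon\Delta_{n+1}+M\varepsilon\alpha_n.\tag{3.1}$$

We have
$$x_{n+1}-z_*-\alpha_ng=\alpha_n\gamma\big(f(K_n\hat x_n)-f(z_*)\big)+\beta_n(x_n-z_*)+((1-\beta_n)I-\alpha_nD)(v_n-z_*).$$
For large $n$, the norm of the right side is at most
$$\beta_n\|x_n-z_*\|+(1-\beta_n-\kappa\alpha_n)\|\hat x_n-z_*\|,$$
and both coefficients are nonnegative. Thus
$$\|x_{n+1}-z_*\|\le\max\Big\{\|g\|/\kappa,\ \max_{k\le n}\|x_k-z_*\|\Big\},$$
and $\{x_n\}$ is bounded. Convexity and the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ give
$$e_{n+1}\le(\mathcal Pe)_{n+1}-\kappa\alpha_n\hat e_n+2\alpha_n\langle g,x_{n+1}-z_*\rangle.\tag{3.2}$$

Boundedness also gives
$$\|x_{n+1}-\beta_nx_n-(1-\beta_n)v_n\|\le M\alpha_n.\tag{3.3}$$
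Let $v_{n,0}=\hat x_n$ and $v_{n,j}=R_{n,j}v_{n,j-1}$. By (2.3) and (2.5),
$$\begin{aligned}\|v_n-z_*\|^2\le{}&\hat e_n-\sum_kw_{n,k}\|x_k-\hat x_n\|^2-t_{n,m}(1-t_{n,m})\rho_m(v_{n,m-1})^2\\&-c\sum_{j<m}\big(\|v_{n,j}-v_{n,j-1}\|^2+t_{n,j}\rho_j(v_{n,j-1})^2\big).\end{aligned}$$
For $j<m$ we have $\|v_{n,j}-\hat x_n\|^2\le m\sum_{i<m}\|v_{n,i}-v_{n,i-1}\|^2$. The functions $\rho_j$ are Lipschitz, and $\|v_n-R_{n,m}\hat x_n\|\le\|v_{n,m-1}-\hat x_n\|$. Using (3.3), (2.3) and $\sup\beta_n<1$, we obtain
$$e_{n+1}\le(\mathcal Pe)_{n+1}-c\Delta_{n+1}+M\alpha_n.\tag{3.4}$$
Multiply (3.2) by $1-\varepsilon$ and (3.4) by $\varepsilon$, and add. By boundedness, this gives (3.1).

Before the next claim we relate $\Delta$ to the walk. For all $n$,
$$\mathbb E_n\|x_n-T^{\nu_{1,m}}x_{X_1}\|^2\le M\Delta_n,\qquad\mathbb E_n\big[\nu_{1,j}\,\rho_j(x_{X_1})^2\big]\le M\Delta_n\quad(j<m).\tag{3.5}$$
Both are trivial at the state $0$, so consider the state $n+1$. By (3.3), both $\beta_n\|x_{n+1}-x_n\|^2$ and $\|x_{n+1}-R_{n,m}\hat x_n\|^2$ are at most $M\Delta_{n+1}$. With $t=t_{n,m}$,
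$$(1-t)\|R_{n,m}\hat x_n-\hat x_n\|^2+t\|R_{n,m}\hat x_n-T\hat x_n\|^2=t(1-t)\rho_m(\hat x_n)^2.$$
Since $T$ and $\rho_j$ are Lipschitz, the first term of $\Delta_{n+1}$ controls the mean square cost of replacing $\hat x_n$, $T\hat x_n$, $\rho_j(\hat x_n)$ by $x_k$, $Tx_k$, $\rho_j(x_k)$. This proves (3.5).

Put $\Delta^{(\ell)}=\sum_{i=0}^{\ell-1}\mathcal P^i\Delta$. The Markov property, telescoping and the nonexpansiveness of $T$ turn (3.5) into
$$\mathbb E_n\|x_n-T^{\nu_{i,m}}x_{X_i}\|^2\le Mi\,\Delta^{(i)}_n,\tag{3.6}$$
$$\mathbb E_n\sum_{i=1}^{\ell}(\nu_{i,j}-\nu_{i-1,j})\,\rho_j(x_{X_i})^2\le M\Delta_n^{(\ell)}\qquad(j<m).\tag{3.7}$$

Call an infinite set of indices *quiet* if $\Delta^{(\ell)}_n\to0$ along it for every $\ell$. We shall use the following observation twice.

(∗) *Let $h$ be a bounded real sequence with $\limsup h_n\le0$ along every quiet set. Then for every $\varepsilon>0$ there are $\ell$ and $M_\varepsilon$ such that $h_n\le\varepsilon+M_\varepsilon\Delta_n^{(\ell)}$ for all large $n$.*

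Indeed, otherwise there are $\varepsilon>0$ and $n_1<n_2<\cdots$ with $h_{n_\ell}>\varepsilon+\ell\Delta^{(\ell)}_{n_\ell}$. Since $h$ is bounded and $\Delta^{(\ell)}$ increases with $\ell$, these indices form a quiet set. This contradicts the hypothesis on $h$.

From now until Claim 5 we assume (b).

**Claim 2.** *$\rho_m(x_n)\to0$ along every quiet set.*

Suppose not. By a diagonal argument there is a quiet set $\mathcal N$ along which $\|T^hx_n-x_n\|\to b_h$ for every integer $h\ge0$, with $b_1>0$.

If $b_h=0$, then $b_{h+h'}=b_{h'}$ for all $h'$, because $\|T^{h+h'}x-T^{h'}x\|\le\|T^hx-x\|$. So the set $\{h:b_h=0\}$ is either $\{0\}$ or the set of multiples of an integer at least $2$. In both cases some prime $p$ divides all its elements.

Take $\ell$ from (2.9) for this $p$. Choose $\eta>0$ such that $b_h>2\eta$ whenever $h<\ell$ and $p\nmid h$. For large $n\in\mathcal N$ define a sequence $\varphi^n$ by
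$$\varphi^n_k=\begin{cases}\zeta_p^{-h}&\text{if }\|T^hx_k-x_n\|\le\eta\text{ for some }0\le h<\ell,\\0&\text{if there is no such }h.\end{cases}$$
This is well defined. Indeed, if $h<h'$ both qualify, then
$$\|T^{h'-h}x_n-x_n\|\le\|x_n-T^hx_k\|+\|T^{h'}x_k-x_n\|\le2\eta,$$
so $p$ divides $h'-h$.

Fix $i<\ell$. By (3.6), the event $\zeta_p^{\nu_{i,m}}\varphi^n_{X_i}=1$ has $\mathbb P_n$-probability tending to $1$ along $\mathcal N$. Consequently
$$\frac1\ell\sum_{i<\ell}(\mathcal P^i_{m,\zeta_p}\varphi^n)_n\to1\quad\text{along }\mathcal N.$$
Since $|\varphi^n_k|\le1$, this contradicts (2.9).

**Claim 3.** *$\limsup\langle g,x_n-z_*\rangle\le0$ along every quiet set.*

Fix a quiet set and take all limits along it. By Claim 2 and (∗), for each $\varepsilon>0$ we have $\rho_m(x_k)\le\varepsilon+M_\varepsilon\Delta_k^{(\ell)}$ for all but finitely many $k\ge0$. Apply $\mathcal P^i$, and use (2.8) and $\mathcal P^i\Delta^{(\ell)}\le\Delta^{(\ell+i)}$. It follows that $\mathbb E_n\rho_m(x_{X_i})\to0$ for every $i$. Since $\|T^hx-x\|\le h\rho_m(x)$, (3.6) now gives
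$$\mathbb E_n\|x_n-x_{X_i}\|\to0\quad\text{for every }i.\tag{3.8}$$

Let $j<m$, and take $\ell$ from the covering condition. If $\nu_{\ell,j}\ge1$, one of the first $\ell$ moves has the mark $j$. As $\rho_j$ is Lipschitz,
$$\rho_j(x_n)\,\mathbb P_n(\nu_{\ell,j}\ge1)\le\sum_{i=1}^\ell\mathbb E_n\Big[(\nu_{i,j}-\nu_{i-1,j})\rho_j(x_{X_i})+M\|x_n-x_{X_i}\|\Big].$$
The right side tends to $0$ by (3.7) and (3.8). Hence $\rho_j(x_n)\to0$ for every $j\le m$. All weak cluster points along the quiet set therefore lie in $\Theta$, and (2.2) proves the claim.

**Claim 4.** *If $\{\alpha_n\}$ is admissible, then $x_n\to z_*$.*

Fix $\varepsilon\in(0,1)$. By Claim 3, (∗) and (3.1), there is $\ell\geq2$ such that for large $n$
$$e_{n+1}\le(\mathcal Pe)_{n+1}-\kappa\alpha_n\hat e_n-c\varepsilon\Delta_{n+1}+M\varepsilon\alpha_n+M_\varepsilon\alpha_n\Delta^{(\ell)}_{n+1}.$$
Put $W=\ell^{-1}\sum_{i=1}^{\ell-1}\Delta^{(i)}$. Since $\Delta^{(i)}-\mathcal P\Delta^{(i)}=\Delta-\mathcal P^i\Delta$, we have
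$$W-\mathcal PW=\Delta-\ell^{-1}\Delta^{(\ell)},\qquad(1-\beta_n)\hat W_n\le(\mathcal PW)_{n+1}\le\Delta^{(\ell)}_{n+1}.$$
Therefore $\Lambda=e+c\varepsilon W$ satisfies
$$\Lambda_{n+1}\le(\mathcal P\Lambda)_{n+1}-\kappa\alpha_n\hat\Lambda_n+M\varepsilon\alpha_n+\big(M_\varepsilon\alpha_n-c\varepsilon/\ell\big)\Delta^{(\ell)}_{n+1}.$$
The last term is nonpositive for large $n$. Lemma 2.6(ii) gives $\limsup e_n\le\limsup\Lambda_n\le M\varepsilon/\kappa$. Since $\varepsilon$ is arbitrary, $e_n\to0$.

**Claim 5.** *Admissibility is necessary, and (a) implies (b).*

Consider the *trivial problem*, in which
$$H_1=H_2=C=Q=\mathbb C\cong\mathbb R^2,\quad A=\sqrt L\,I,\quad F_i=\phi_i=0,\quad B=0,\quad T_i=D=I,\quad\gamma=1.$$
With $f=0$ and $x_0=1$ we have $x_n=\sigma_n$ and $z_*=0$. This proves the first assertion.

Now suppose that (a) holds and (b) fails. Take $f\equiv1$ and change one operation $j$ of the trivial problem.

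* If (2.9) fails for a prime $p$ and all $\ell$, take $j=m$ and $T_Nx=\zeta_px$.
* Otherwise some $j<m$ is not covered. According as $j=1$, $2$, $3$ or $j>3$, take $F_2(x,y)=\langle x,y-x\rangle$, $F_1(x,y)=\langle x,y-x\rangle$, $B=I/\tau$ or $T_{j-3}=0$.

In each case $\Theta=\{0\}$ and $G_{n,j}=\xi_nI$ with $|\xi_n|\le1$. Let $\mathcal S$ be the matrix (2.7) with $\xi_n$ in place of $\zeta$ in row $n+1$, and put $\mathcal C_\ell=\ell^{-1}\sum_{i<\ell}\mathcal S^i$. Then $|\mathcal S|\le\mathcal P$ entrywise, and
$$\|\mathcal C_\ell\|_e=1\quad\text{for all }\ell.\tag{3.9}$$
In the first case this is the hypothesis. In the second it follows from $|(\mathcal S^i\mathbf 1)_n-1|\le2\mathbb P_n(\nu_{\ell,j}\ge1)$ for $i\le\ell$.

Let $\{\alpha_n^0\}$ be given by (2.6). By (2.8) and (3.9) we can choose $1\le k_1\le n_1<k_2\le n_2<\cdots$ such that
$$\alpha^0_{k-1}\le\frac1\ell\ \ (k\ge k_\ell),\qquad\mathbb P_{n_\ell}(X_\ell<k_\ell)\le\frac1{\ell^2},\qquad\sum_k|\mathcal C_\ell(n_\ell,k)|\ge1-\frac1\ell.$$
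The walk is nonincreasing. So in row $n_\ell$ of $\mathcal C_\ell$, and of $\mathcal S^\ell$, the columns $k<k_\ell$ have absolute sum at most $\ell^{-2}$.

Put $b=(1-\sup\beta_n)/3$. Given any sequence $\psi$ in $[0,1]$, set
$$\alpha_{k-1}=\alpha^0_{k-1}+b\psi_k/\ell\qquad(k_\ell\le k\le n_\ell),$$
and $\alpha_{k-1}=\alpha_{k-1}^0$ for all other $k\ge1$. This is an admissible anchor sequence. By (a), $x_n\to0$, and hence $v_n\to0$.

Define $y_0=y_0'=0$, $y_{n+1}=\alpha_n$ and $y'_{n+1}=\alpha_nv_n$. The scheme reads $x=\mathcal Sx+y-y'$, so
$$x-\mathcal S^\ell x=\ell\,\mathcal C_\ell(y-y').$$
Evaluate at $n_\ell$ and let $\ell\to\infty$. The left side tends to $0$. So does $\ell(\mathcal C_\ell y')_{n_\ell}$, because $\ell|y'_k|\le2|v_{k-1}|$ for $k_\ell\le k\le n_\ell$, while the earlier columns contribute $O(1/\ell)$. Thus $\ell(\mathcal C_\ell y)_{n_\ell}\to0$. Subtracting the same conclusion for $\psi=0$, we find
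$$\sum_{k=k_\ell}^{n_\ell}\mathcal C_\ell(n_\ell,k)\psi_k\to0.$$
By linearity this holds for every bounded complex sequence $\psi$. The intervals $[k_\ell,n_\ell]$ are disjoint, so we may choose $|\psi_k|=1$ so that every term equals $|\mathcal C_\ell(n_\ell,k)|$. The sum is then at least $1-\ell^{-1}-\ell^{-2}$, a contradiction. □

For regular anchor sequences aperiodicity can be dropped, provided that every operation is used at every step.

**Theorem 3.2.** *Let a schedule satisfy Assumption 2.2 and $\inf_nt_{n,j}>0$ for all $j$. Let $\{\alpha_n\}$ be an anchor sequence such that $a_n=\alpha_n/(1-\beta_n)$ satisfies $\sum|a_{n+1}-a_n|<\infty$. Then (1.4) converges for all problems if and only if $\sigma_n\to0$.*

*Proof.* Necessity is part of Theorem 3.1. For sufficiency we keep the notation of its proof and use Claim 1.

Let $U=TR_{0,m-1}\cdots R_{0,1}$. This mapping is nonexpansive and fixes the points of $\Theta$. If $Ux=x$, then (2.5) forces $R_{0,j}x=x$ and $\rho_j(x)=0$ for all $j<m$, and then $Tx=x$. Hence $\mathrm{Fix}(U)=\Theta$.

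By Lemma 2.4, $\|Ux-Tx\|\le M\sum_{j<m}\rho_j(x)$. Also $\|R_{n,m}x-Tx\|=(1-t_{n,m})\rho_m(x)$. Since all $t_{n,j}$ are bounded away from zero, the definition of $\Delta$ and (3.3) give
$$\|v_n-U\hat x_n\|+\|x_{n+1}-U\hat x_n\|\le M\sqrt{\Delta_{n+1}}.\tag{3.10}$$

Fix $\varepsilon\in(0,1)$. By (2.2), $P_\Theta(z_*+g)=z_*$. Browder's theorem therefore provides $t\in(0,1)$ and $y$ with
$$\|y-z_*\|\le\varepsilon,\qquad y-Uy=tg',\qquad g'=g+z_*-y.$$
For every $x$,
$$\|x-y\|^2\ge\|Ux-y+tg'\|^2\ge\|Ux-y\|^2+2t\langle g',Ux-y\rangle.$$
Put $h_n=\|x_n-y\|^2$. Apply the last inequality at $x=\hat x_n$, and use convexity, (3.3) and (3.10). We obtain
$$h_{n+1}\le(\mathcal Ph)_{n+1}-2t(1-\beta_n)\big(\langle g,x_{n+1}-z_*\rangle-M\varepsilon\big)+M\sqrt{\Delta_{n+1}}.\tag{3.11}$$

Let $V_n=(\sup_kh_k)\sum_{i\ge n}|a_{i+1}-a_i|$ and $W_n=(a_nh_n+V_n)/t$. Then $W_n\to0$, and
$$tW_{n+1}\le a_nh_{n+1}+V_n,\qquad a_nh_k+V_n\le tW_k\quad(k\le n).$$
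Multiplying (3.11) by $a_n/t$ therefore gives
$$W_{n+1}\le(\mathcal PW)_{n+1}-2\alpha_n\langle g,x_{n+1}-z_*\rangle+M\varepsilon\alpha_n+M_\varepsilon\alpha_n\sqrt{\Delta_{n+1}}.$$
Add this to (3.1). The inner products cancel. Moreover, $M_\varepsilon\alpha_n\sqrt{\Delta_{n+1}}-c\varepsilon\Delta_{n+1}\le M_\varepsilon^2\alpha_n^2/(4c\varepsilon)$, and $\hat W_n\to0$. Thus, for large $n$, the sequence $\Lambda=e+W$ satisfies
$$\Lambda_{n+1}\le(\mathcal P\Lambda)_{n+1}-\kappa\alpha_n\hat\Lambda_n+M\varepsilon\alpha_n.$$
Lemma 2.6(ii) gives $\limsup e_n\le M\varepsilon/\kappa$, and $\varepsilon$ is arbitrary. □

We close with some consequences. Assumption 2.2 remains in force.

**Corollary 3.3.** *Suppose that $\inf_nt_{n,j}>0$ for all $j$, that $\beta=\inf\beta_n>0$, and that $w_{n,k}=0$ for $k<n-d$, where $d\ge0$ is a fixed integer. Then (1.4) converges for all problems for every anchor sequence with $\sum\alpha_n=\infty$.*

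*Proof.* Every operation is covered, with $\ell=1$. Starting from $n+1$, choose $k$ with $w_{n,k}\ge1/(d+1)$. The walk can reach $k$ by one move with the mark $m$, or by at most $d+1$ unmarked moves. Both probabilities are bounded away from zero, so Lemma 2.8(ii) gives aperiodicity.

For $n\ge d$ the numbers $b_n=\max_{n-d\le k\le n}\sigma_k$ are nonincreasing. Induction on $i$ gives $b_n-\sigma_{n+1+i}\ge\beta^i\alpha_nb_n$. Hence $b_{n+d+1}\le(1-\beta^d\alpha_n)b_n$. The series $\sum\alpha_n$ diverges along some residue class modulo $d+1$, so $b_n\to0$. Now apply Theorem 3.1. □

After finitely many initial steps are discarded, the case $d=0$ contains [13, Theorem 3.1]. It allows twice the range of $\delta$ and needs no variation conditions on $r_n$, $\mu_n$ or $\lambda_{n,i}$. The next result gives the exact growth allowed for the delays.

**Corollary 3.4.** *Suppose that $\inf_nt_{n,j}>0$ for all $j$, and let $\{\alpha_n\}$ be an anchor sequence with $a_n=\alpha_n/(1-\beta_n)$ nonincreasing. Let $\omega(n)\in\{0,\dots,n\}$ be nondecreasing and unbounded. Put $n_0=0$ and $n_{i+1}=1+\min\{n:\omega(n)\ge n_i\}$. Then (1.4) converges for all problems and all weights with $w_{n,k}=0$ for $k<\omega(n)$ if and only if*
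$$\sum_ia_{n_i}=\infty.$$

*Proof.* By Theorem 3.2 it suffices to examine $\sigma_n$. Put $b_i=\sup_{n\ge n_i}\sigma_n$ and $c=1-\sup\beta_n$.

If $n+1\ge n_{i+1}$, then $n\ge\omega(n)\ge n_i$. Hence $\sigma_{n+1}\le(1-ca_{n_{i+2}})b_i$ for $n_{i+1}\le n+1<n_{i+2}$. Later terms use only indices at least $n_{i+1}$, so they obey the same bound. Thus $b_{i+1}\le(1-ca_{n_{i+2}})b_i$, and divergence of the series gives $\sigma_n\to0$.

Conversely, take $\hat x_n=x_{\omega(n)}$ and put $c_i=\min_{n<n_i}\sigma_n$ for $i\ge1$. If $n_i\le n+1<n_{i+1}$, then $\omega(n)<n_i$ and $n\ge n_{i-1}$. So
$$\sigma_{n+1}\ge\min\{\sigma_n,\ (1-a_{n_{i-1}})c_i\}.$$
It follows that $c_{i+1}\ge(1-a_{n_{i-1}})c_i$. If the series converges, then $\inf\sigma_n>0$. □

For example, let $a_n=(n+2)^{-a}$ with $a>0$, and allow delays up to $n^b$ with $0<b<1$. Then $n_i$ has order $i^{1/(1-b)}$. So convergence holds for all problems and all such delays exactly when $a+b\le1$. The choice $a_n=1/\log(n+3)$ tolerates delays up to $n/2$.

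In the last corollary the operations are distributed among $m$ processors, placed at the vertices of a strongly connected directed graph.

**Corollary 3.5.** *Let step $n$ be performed by processor $j_n$, with $\beta_n=0$, $t_{n,j_n}=1/2$ and $t_{n,j}=0$ for $j\ne j_n$. Call $x_{n+1}$ an output of $j_n$. Suppose there is $\eta>0$ such that, for all large $n$, the combination $\hat x_n$ gives total weight at least $\eta$ to the outputs of each in-neighbour of $j_n$. Then (1.4) converges for all problems for every admissible anchor sequence, and in particular for $\alpha_n=\hat\sigma_n/2$.*

*Proof.* Fix $j$. By strong connectivity and (2.8), the walk from $n$ reaches an output of $j$ within $m-1$ moves with probability at least $\eta^{m-1}-o(1)$. Its next move has the mark $j$ with probability $1/2$. So all operations are covered, and Lemma 2.8(i) gives aperiodicity. Apply Theorem 3.1 and Lemma 2.6(i). □

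For instance, each processor may average the last messages received from its in-neighbours. Condition 1 of Assumption 2.2 then holds if every processor works infinitely often and every message is eventually superseded. If the number $\sigma_k$ is sent together with $x_k$, then $\alpha_n$ is computed locally. No common clock is needed, and no bound on delays or waiting times.

**Remark 3.6.** No prime can be omitted from Definition 2.7. Let $\beta_n=0$, let all $t_{n,j}=1$, and let $\hat x_n=(x_n+x_{n-d})/2$ for $n\ge d$, where $d\ge1$. For fixed $i$ and large $n$, the walk from $n$ satisfies $n-X_i\equiv i=\nu_{i,m}\pmod d$. Testing on the sequence $\zeta_p^{\,k-n}$ shows that (2.9) fails when $p$ divides $d$.

On the other hand, the state $n-d-1$ can be reached with one mark $m$ or with $d+1$ such marks. By Lemma 2.8(ii), (2.9) holds for all other primes. Thus every admissible anchor sequence gives convergence for all problems if and only if $d=1$. By Theorem 3.2, admissible sequences of bounded variation do so for every $d$.

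**Remark 3.7.** When (b) fails, Theorem 3.1 yields an admissible sequence for which convergence fails, but it does not classify all individual anchor sequences. Also, (1.4) applies whole operations to the delayed point $\hat x_n$. Methods that add a delayed correction to the current iterate, as in [16], are not covered.
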